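# Sign patterns and the flow–cut gap of the cycle relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cycle relaxation of the cut polytope is exact for all weights with a given sign pattern precisely when the signed graph has no odd-$K_5$ minor. We study the remaining sign patterns through their flow–cut gap, with positive edges as supply and negative edges as demand. Let $\pm K_t$ be the complete graph with an edge of each sign between any two nodes. Suppose that $\pm K_t$ cannot be obtained from an $n$-node signed graph by deletions and by contractions of positive edges. We prove that the gap is then $O_t(\sqrt{\log n})$, and that it is at most $O_t(1)$ times the worst $\ell_1$-distortion of a graph with no $K_{12t^2}$ minor. Hence the conjecture of Gupta, Newman, Rabinovich and Sinclair, which we do not settle, is equivalent to a classification of all minor-closed classes of supply–demand patterns with bounded gap. Without that conjecture, and using the recent embedding theorem for bounded treewidth, we bound the gap by a function of the largest number of disjoint negative edges whose ends are well-linked in the positive graph. Both results give exactness of the cycle relaxation for sufficiently stable weights.

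**Keywords:** cut polytope; metric polytope; signed graph; odd minor; flow–cut gap; Lipschitz selection.

## 1 Introduction

Let $G=(V,E)$ be a loopless graph with $n\ge2$ nodes, possibly with parallel edges. Its cut polytope $\mathrm{CUT}(G)$ is the convex hull of the incidence vectors of the cuts $\delta(S)$, $S\subseteq V$. Its metric polytope $\mathrm{MET}(G)$ consists of the vectors $z\in[0,1]^E$ with

$$z(D)-z(C\setminus D)\le |D|-1\qquad C\text{ a cycle},\ D\subseteq C,\ |D|\text{ odd}.\tag{1}$$

Given $w\in\mathbb R^E$, we compare

$$\min\{w^Tz: z\in \mathrm{CUT}(G)\}\tag{CUT}$$

with its cycle relaxation

$$\min\{w^Tz: z\in \mathrm{MET}(G)\}.\tag{MET}$$

Let $E^-(w)=\{e:w_e<0\}$. Building on Guenin's theorem [12], Michini [19] showed that (MET) is exact for all weights with $E^-(w)=\Sigma$ if and only if the signed graph $(G,\Sigma)$ has no odd-$K_5$ minor. We ask for which sign patterns the relaxation stays close to exact.

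Call the edges of $\Sigma$ *negative* and the others *positive*, and let $G^+=(V,E\setminus\Sigma)$. Metrics may vanish on distinct nodes. An *$\ell_1$-metric* is a nonnegative combination of cut metrics. We define $\mathrm{gap}(G,\Sigma)$ as the least $\Gamma\ge1$ such that, for every metric $d$ on $V$, some $\ell_1$-metric $\rho$ satisfies

$$\rho(e)\ge d(e)\quad (e\in\Sigma),\qquad\qquad \rho(e)\le\Gamma\, d(e)\quad (e\in E\setminus\Sigma).\tag{2}$$

This compares the cones of $\mathrm{MET}(G)$ and $\mathrm{CUT}(G)$ at the origin, in the directions relevant to $\Sigma$. By linear programming duality, it is also the *flow–cut gap* for concurrent multiflows with supply graph $G^+$ and demand edges $\Sigma$. It is always $O(\log n)$ [1, 17].

Let $\Gamma_h\in[1,\infty]$ be the supremum of the least $\ell_1$-distortion over all shortest-path metrics of edge-weighted graphs with no $K_h$ minor. The *GNRS conjecture* [14] states that $\Gamma_h<\infty$ for every $h$. It would decide which classes of supply graphs have bounded gap when *every* pair of nodes may carry a demand. It makes no statement about a prescribed set of demands in a supply graph with large clique minors. Our first result reduces this general question to the conjecture.

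A *strong minor* of $(G,\Sigma)$ arises by deleting nodes and edges and contracting positive edges, with no change of signature. We write $\pm K_t$ for the signed graph on $t$ nodes in which each pair is joined by one positive and one negative edge.

**Theorem 1.** *For every $t\ge2$ there is a constant $C_t$ such that, if $(G,\Sigma)$ has no $\pm K_t$ strong minor, then*

$$\mathrm{gap}(G,\Sigma)\le C_t\min\{\Gamma_{12t^2},\ \sqrt{\log n}\}.$$

Conversely, the known lower bound for general metrics gives the following.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that $\mathrm{gap}(G,\Sigma)\ge c_0\log t$ whenever $(G,\Sigma)$ has a $\pm K_t$ strong minor.*

**Corollary 1.** *Let $\mathcal C$ be a class of signed graphs closed under strong minors.*

1. *If $\mathcal C$ contains every $\pm K_t$, the largest gap of its $n$-node members is $\Theta(\log n)$. Otherwise it is $O(\sqrt{\log n})$.*
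2. *The GNRS conjecture holds if and only if the gap is bounded on every such class that omits some $\pm K_t$.*

Our second result is a constant bound that does not depend on the conjecture. A node set $Z$ is *well-linked* in a graph if, for every $j$, any two $j$-element subsets of $Z$ are joined by $j$ node-disjoint paths. Let $\mathrm{link}(G,\Sigma)$ be the largest size of a matching of negative edges whose ends form a well-linked set in $G^+$.

**Theorem 2.** *For every $m\ge1$ there is a constant $C'_m$ such that $\mathrm{link}(G,\Sigma)<m$ implies $\mathrm{gap}(G,\Sigma)\le C'_m$.*

The parameter $\mathrm{link}(G,\Sigma)$ is at most the number of nodes needed to cover $\Sigma$, and at most $\frac32(\mathrm{tw}(G^+)+1)$. Apart from the values of the constants, Theorem 2 therefore contains both Günlük's theorem [13] and the recent theorem for bounded treewidth [21]. The latter is used in its proof. The parameter can be small when both of these quantities are large; see Example 2.

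We now return to (MET). Following Bilu and Linial [3], for $\gamma\ge1$ we call $w$ *$\gamma$-stable* if one cut is the unique optimum of (CUT) for all weights obtained by multiplying each $w_e$ by a factor in $[1,\gamma]$.

**Theorem 3.** *Let $w$ be $\gamma$-stable, with optimal cut $\delta(S)$. The incidence vector of $\delta(S)$ is the unique optimum of* (MET) *in each of the following cases:*

1. *$(G,E^-(w))$ has no odd-$K_t$ minor and $\gamma\ge C_t\min\{\Gamma_{12t^2},\sqrt{\log n}\}$;*
2. *$\mathrm{link}(G,E^-(w)\,\triangle\,\delta(S))<m$ and $\gamma\ge C'_m$.*

**Proposition 2.** *If $(G,\Sigma)$ has an odd-$K_t$ minor and $1\le\gamma<c_0\log\lfloor t/2\rfloor$, then there is a $\gamma$-stable $w$ with $E^-(w)=\Sigma$ for which no optimum of* (MET) *is integral.*

Table 1 compares these bounds with earlier ones.

**Table 1: Known and new bounds**

| Condition on $(G,\Sigma)$ | Gap | Source |
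|---|---|---|
| no odd-$K_5$ minor | $1$ | [12, 19, 24] |
| $\Sigma$ covered by $k$ nodes | $O(\log k)$ | [13] |
| $G^+$ has no $K_h$ minor | $O_h(\sqrt{\log n})$ | [15, 22] |
| $G^+$ planar, or of bounded treewidth | bounded | [20, 21] |
| $\mathrm{link}(G,\Sigma)<m$ | $O_m(1)$ | Theorem 2 |
| no $\pm K_t$ strong minor | $O_t(\sqrt{\log n})$, and $O_t(1)$ if GNRS holds | Theorem 1 |

The planar and bounded-treewidth cases of the GNRS conjecture were proved in the 2026 preprints [20, 21]. By [16], what remains is closure under clique-sums. We do not prove this step, so the constant bound in the last row is conditional. Strong minors were used in [4, 5] to study the patterns of gap one in series-parallel graphs. The connection between stability and flow–cut gaps is due to Makarychev, Makarychev and Vijayaraghavan [18].

The proofs have two parts. We first decompose $G^+$ along a tree, so that each bag either excludes a minor or, after the removal of a few nodes, has no negative edge across it. The recursion follows Grohe and Marx [11]. Bags of the second kind resemble the nearly bipartite pieces of [7, 10].

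The main difficulty is that a constant loss in each bag would multiply along the tree. We replace each bag of the second kind by separate copies of all its small subsets, and we embed the resulting graph once. The finiteness principle of Fefferman and Shvartsman [9] for Lipschitz selections then combines the copies, with a loss that affects only the edges inside that bag. A theorem on Markov chains from [6], which is also used in [21], shows that negative edges remain separated.

Section 2 collects definitions and quoted results, and Section 3 gives two examples. Section 4 constructs the decomposition. Section 5 proves the results stated above, and Section 6 applies them to zero-one quadratic programming.

## 2 Preliminaries on signed graphs and embeddings

Two signatures are *equivalent* when they differ by a cut. The signed graph $(G,\Sigma)$ has an *odd-$K_t$ minor* if, for some equivalent signature, there are $t$ disjoint node sets, each connected by positive edges, with a negative edge between any two. It has a $\pm K_t$ strong minor exactly when there are $t$ disjoint node sets, each connected in $G^+$, with edges of both signs between any two.

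A *separation* of a graph $H$ is a pair $(L,R)$ with $L\cup R=V(H)$ and no edge between $L\setminus R$ and $R\setminus L$. Its *order* is $|L\cap R|$. We write $(L,R)\le(L',R')$ if $L\subseteq L'$ and $R\supseteq R'$. The *meet* $(L\cap L',R\cup R')$ and the *join* $(L\cup L',R\cap R')$ are separations, and their orders add up to $|L\cap R|+|L'\cap R'|$.

A *$K_p$-model* consists of $p$ disjoint, connected, pairwise adjacent node sets, called *branch sets*. It is *rooted at* a $p$-element set $Z$ if each branch set contains a node of $Z$. In a tree-decomposition, the *torso* of a bag is the graph induced by the bag, with each intersection with a neighboring bag made into a clique. If a graph has a $K_h$ minor, so does one of its torsos.

For a graph $H$ and a metric $d$ on $V(H)$, let $\mathrm{dist}(H,d)$ be the least $\Gamma\ge1$ such that some $\ell_1$-metric is at least $d$ on all pairs and at most $\Gamma d$ on the edges of $H$.

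**Theorem 4.** *Let $d$ be a metric on the nodes of a graph $H$, and let $h\ge3$.*

- *(a) If $H$ has no $K_h$ minor, then $\mathrm{dist}(H,d)\le\Gamma_h$.*
- *(b) [15, 22] If $H$ has no $K_h$ minor and the nonzero values of $d$ are within a factor $\Phi\ge2$ of each other, then $\mathrm{dist}(H,d)=O_h(\sqrt{\log\Phi})$.*
- *(c) [21, Theorem 1.1] If $H$ has treewidth at most $h$, then $\mathrm{dist}(H,d)=O_h(1)$.*

These statements usually concern shortest-path metrics, for which (a) is the definition of $\Gamma_h$. To obtain the form above, make $H$ connected by adding bridges and give each edge $e$ length $d(e)+\varepsilon$. The shortest-path metric dominates $d$, and we let $\varepsilon\to0$. For (b), Rao's construction gives for each $\Delta>0$ a $1$-Lipschitz map into Euclidean space that keeps nodes at distance at least $\Delta$ at distance $\Omega_h(\Delta)$. One concatenates $O(\log\Phi)$ such maps and uses that Euclidean metrics are $\ell_1$-metrics.

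**Theorem 5** (Fefferman and Shvartsman [9, Theorem 1.2])**.** *For every $r$ there is a constant $\kappa(r)\ge1$ with the following property. Let $(B,d)$ be a metric space, with zero distances allowed, and let $\lambda>0$. Assign to each $v\in B$ a nonempty compact convex set $\mathcal K(v)\subseteq(\mathbb R^r,\|\cdot\|_1)$. Suppose that every $Y\subseteq B$ with $|Y|\le2^r$ admits a $\lambda$-Lipschitz map $v\mapsto p_v\in\mathcal K(v)$, $v\in Y$. Then $B$ admits such a map with Lipschitz constant $\kappa(r)\lambda$.*

**Theorem 6** (Chlamtáč, Krauthgamer and Raghavendra [6, Theorem 4.4])**.** *For every $q$ there is a constant $\theta(q)\ge2$ with the following property. Let $\zeta_0,\dots,\zeta_r$ be a Markov chain with at most $q$ states at each time, where $\zeta_0,\zeta_r\in\{\pm1\}$. Suppose that each state space has an involution without fixed points, and that applying all of them preserves the law of the chain. In the layered network of states, give the arc from $a$ at time $i-1$ to $b$ at time $i$ capacity $\Pr[\zeta_{i-1}=a,\zeta_i=b]$. Then every feasible flow from the initial state $1$ to the final state $-1$ has value at most $\theta(q)\Pr[\zeta_0=1,\zeta_r=-1]$.*

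Finally, we need a lemma of Robertson and Seymour [23], which we prove in the form used here. For $Z\subseteq V(H)$, let $H^Z$ be $H$ with $Z$ made into a clique. Given a model in $H^Z$, a *barrier* is a separation $(L,R)$ of $H$ such that $Z\subseteq L$ and some branch set lies in $R\setminus L$.

**Lemma 1.** *Let $D_1,\dots,D_q$ be a $K_q$-model in $H^Z$, and let $p=|Z|$.*

- *(a) Let $(L,R)$ be a barrier and $S=L\cap R$. The sets $D_i\cap R$ form a model in $H[R]^S$, and each barrier $(L',R')$ for this model gives a barrier $(L\cup L',R')$ of the same order in $H$.*
- *(b) If $q\ge2p$ and no barrier has order less than $p$, then $H$ has a $K_p$-model rooted at $Z$.*

*Proof.* (a) Each $D_i$ equals or is adjacent to a branch set in $R\setminus L$, so it meets $R$. If it also meets $L$, then it meets $S$. Thus all connections inside $L$ can be replaced by edges of the clique on $S$. A set $D_i\cap R$ contained in $R'\setminus L'$ avoids $S$, so it equals $D_i$. As $S\subseteq L'$, the pair $(L\cup L',R')$ is a separation with separator $L'\cap R'$.

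(b) We use induction on $|V(H)|$. Suppose that a barrier $(L,R)$ of order $p$ has $R\ne V(H)$. By Menger's theorem, $H[L]$ contains $p$ disjoint paths from $Z$ to $L\cap R$. By (a) and induction, $H[R]$ has a model rooted at $L\cap R$, which we extend along these paths. We may therefore assume that $(Z,V(H))$ is the only barrier of order $p$.

Suppose that an edge of $H$, not contained in $Z$, lies inside a branch set or has an end in no branch set. Contracting it preserves the model. A barrier of order less than $p$ after the contraction would lift to a barrier of order $p$ whose separator contains both ends of the edge. This is impossible, so induction applies.

If there is no such edge, each branch set is a subset of $Z$ or a single node outside $Z$. These single nodes form a clique $K$ with $|K|\ge p$, and $K$ contains all neighbors of $Z$ outside $Z$. If some $Z'\subseteq Z$ had fewer than $|Z'|$ neighbors in $K$, then $(Z\cup N(Z'),V(H)\setminus Z')$ would be a barrier of order less than $p$. Hall's theorem now matches $Z$ into $K$, and the matching edges are the required branch sets. □

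## 3 Examples

The first example shows how the gap and stability interact.

**Example 1.** Let $G=K_5$, and let the positive edges form a $K_{2,3}$. This signature is equivalent to $E$. Give weight $\beta>1$ to the six positive edges and weight $-1$ to the four negative edges. Every cut has at least as many positive as negative edges, so $w$ is $\gamma$-stable for $1\le\gamma<\beta$, and the empty cut is optimal. The point with value $1/3$ on positive edges and $2/3$ on negative edges lies in $\mathrm{MET}(G)$ and has weight $2\beta-8/3$. Hence (MET) is not exact when $\beta<4/3$.

The second example illustrates Theorem 2 and Proposition 1.

**Example 2.** Let $H$ be any graph, with all edges positive, and let $A$ be a set of $k$ new nodes. For each $v\in V(H)$, add a negative edge $a_vb_v$ on two new nodes, and join both ends by positive edges to all of $A\cup\{v\}$. The positive graph can have arbitrarily large clique minors, and the negative edges form a matching of size $|V(H)|$.

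Suppose that $j$ negative edges have well-linked ends. The ends of $\lfloor j/2\rfloor$ of them are separated from the other ends by $k+\lfloor j/2\rfloor$ nodes, so $j\le2k+1$. The gap is therefore bounded in terms of $k$.

In contrast, let $H$ be complete and attach the two ends of each negative edge to two private nodes of $H$. Then $\binom t2$ negative edges produce a $\pm K_t$ strong minor, and the gap is unbounded.

## 4 Decomposing a signed graph

Consider a rooted tree-decomposition of $G^+$ with bags $V_x$. We call the vertices $x$ of the tree *indices*. Let $X_x$ be the intersection of $V_x$ with the parent bag, with $X_x=\emptyset$ at the root. For $u\in V$, let $\mathrm{top}(u)$ be the highest index whose bag contains $u$. The ends of a negative edge need not share a bag.

We call this a *$k$-decomposition* if $|X_x|<k$ for all $x$, and each index is declared *ordinary* or *free*, where each free index $x$ comes with a partition $V_x=A_x\cup B_x$ satisfying the following conditions.

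- **(F1)** $X_x\subseteq A_x$ and $|A_x|\le2k$.
- **(F2)** $|X_y\cap B_x|\le1$ for each child $y$ of $x$.
- **(F3)** For $v\in B_x$, let $P_v$ consist of $v$ and all nodes $u$ such that $\mathrm{top}(u)$ lies in the subtree rooted at a child $y$ of $x$ with $v\in X_y$. For distinct $v,v'\in B_x$, no negative edge joins $P_v$ and $P_{v'}$.

The positive graph on $B_x$ is arbitrary.

**Proposition 3.** *Let $m\ge1$ and $k=8m+1$.*

- *(a) If $m=\binom t2$ and $(G,\Sigma)$ has no $\pm K_t$ strong minor, then it has a $k$-decomposition whose ordinary torsos have no $K_{3k}$ minor.*
- *(b) If $\mathrm{link}(G,\Sigma)<m$, then it has a $k$-decomposition whose ordinary bags have at most $2k$ nodes.*

The next two lemmas construct a single bag. In both, $k=8m+1$, $H=G^+[W]$ for some $W\subseteq V$, and $X\subseteq W$ has exactly $k$ nodes. Neighborhoods are taken in $H$.

A separation $(L,R)$ of $H$ is *light* if $|X\cap L|\le|L\cap R|$. By Menger's theorem, $X$ is well-linked in $H$ exactly when, for every separation $(L,R)$, at least one of $(L,R)$ and $(R,L)$ is light. A set $Z\subseteq W$ is *anchored* if every light separation with $Z\subseteq L$ has order at least $|Z|$.

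**Lemma 2.** *Suppose that $X$ is well-linked in $H$, and that no matching of $m$ negative edges within $W$ has an anchored set of ends. Then there are disjoint $A,B\subseteq W$, with $X\subseteq A$ and $|A|\le2k$, such that:*

1. *each component of $H-(A\cup B)$ has fewer than $k$ neighbors, at most one of them in $B$;*
2. *if $P_v$ is the union of $v\in B$ and the components adjacent to $v$, then no negative edge joins two different sets $P_v$.*

*Proof.* A separation of order at most $4m$ with $|X\cap L|\le4m$ is light, because $|X\cap R|>4m$. In particular, the meet and the join of two light separations of order at most $2m$ are light.

Starting from the empty matching, add negative edges within $W$ as long as the result is a matching with an anchored set of ends. Let $Z$ be the final set of ends, and let $s=|Z|\le2m-2$.

Consider the light separations of order $s$ with $Z\subseteq L$. One of them is $(Z,W)$. The meet and the join of two of them both have order at least $s$, so both have order exactly $s$. Hence there is a greatest one, $(L_0,R_0)$. Put $S_0=L_0\cap R_0$.

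For $u\notin L_0$, the least order of a light separation with $Z\cup\{u\}\subseteq L$ is $s+1$. By the same argument there is a greatest separation $(L_u,R_u)$ attaining it. Its meet with $(L_0,R_0)$ has order at least $s$, so the join has order at most $s+1$. Therefore $(L_0,R_0)\le(L_u,R_u)$.

If $u'\in L_u\setminus L_0$, then $(L_u,R_u)\le(L_{u'},R_{u'})$. This gives $u\in L_{u'}$, and so the two separations coincide. Thus the sets $L_u\setminus L_0$ partition $W\setminus L_0$. We call them *classes*. For a class $Q$, denote its separation by $(L_Q,R_Q)$ and its separator by $S_Q$. We have

$$L_Q=L_0\cup Q,\qquad S_Q\subseteq S_0\cup Q,\qquad |S_Q|=s+1.$$

**Claim 1.** *No negative edge joins two different classes.*

*Proof of claim.* Suppose that $uu'$ is such an edge. A light separation of order at most $s+1$ with $Z\cup\{u,u'\}\subseteq L$ would give $u'\in L_u$. Hence $Z\cup\{u,u'\}$ is anchored, and the matching could have been extended. ⋄

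**Claim 2.** *Each $a\in S_0$ lies outside $S_Q$ for at most one class $Q$.*

*Proof of claim.* The node $a$ has a neighbor outside $L_0$. Otherwise $(L_0,R_0\setminus\{a\})$ would be a light separation of order $s-1$. If $a\notin S_Q$, all neighbors of $a$ lie in $L_0\cup Q$, so this neighbor determines $Q$. ⋄

Call a class *exceptional* if $S_0\not\subseteq S_Q$. For such a class,

$$|S_Q\setminus S_0|=|S_0\setminus S_Q|+1\le2|S_0\setminus S_Q|.$$

Let $A$ be the union of $X$, $S_0$ and the separators of all exceptional classes. By Claim 2, $|A|\le k+3s\le2k$. Every other class has $S_Q=S_0\cup\{v_Q\}$ for some $v_Q\in Q$. Let $B$ consist of those nodes $v_Q$ that are not in $A$.

The set $A\cup B$ contains $S_0$ and every $S_Q$. Hence a component $J$ of $H-(A\cup B)$ lies in $L_0$ or in a single class $Q$. In the first case, $N(J)\subseteq S_0\cup(X\cap L_0)$, which avoids $B$. In the second case,

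$$N(J)\subseteq S_0\cup S_Q\cup(X\cap L_Q),$$

and the only possible neighbor in $B$ is $v_Q$. In both cases $|N(J)|\le3s+2<k$. Finally, $P_{v_Q}\subseteq Q$, so Claim 1 gives the second assertion. □

For $U\subseteq W$, let $H_U$ be obtained from $H[U]$ by making $N(J)$ a clique for each component $J$ of $H-U$.

**Lemma 3.** *Either $H$ has a $K_k$-model rooted at $X$, or there is a set $U$ with $X\subseteq U\subseteq W$ such that each component of $H-U$ has fewer than $k$ neighbors and $H_U$ has no $K_{2k}$ minor.*

*Proof.* Call a set $U$ with $X\subseteq U\subseteq W$ *good* if each component of $H-U$ has fewer than $k$ neighbors and $H_U$ is a rooted minor of $H$. The latter means that $H$ has disjoint connected sets $D_u\ni u$, for $u\in U$, such that $D_u$ and $D_{u'}$ are adjacent whenever $uu'$ is an edge of $H_U$. The set $W$ is good. Choose a minimal good set $U$. We may assume that $H_U$ has a $K_{2k}$-model.

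If this model has no barrier of order less than $k$ with respect to $X$, Lemma 1(b) gives a $K_k$-model rooted at $X$ in $H_U$, and hence in $H$.

Otherwise, let $(L,R)$ be a barrier in $H_U$ of minimum order, and put $S=L\cap R$. By both parts of Lemma 1, $H_U[R]$ has a $K_{|S|}$-model rooted at $S$. Therefore $H_U[L]^S$ is a rooted minor of $H_U$, and hence of $H$.

The neighborhood of a component of $H-U$ is a clique of $H_U$, so it lies in $L$ or in $R$. It follows that each component of $H-L$ is either a component of $H-U$ or has all its neighbors in $S$. Thus it has fewer than $k$ neighbors, and $H_L$ is a subgraph of $H_U[L]^S$. The set $L$ is good and smaller than $U$, a contradiction. □

*Proof of Proposition 3.* We recurse on pairs $(W,X^\circ)$ with $X^\circ\subseteq W$ and $|X^\circ|<k$, starting from $(V,\emptyset)$. If $|W|\le k$, we make $W$ an ordinary leaf bag. Otherwise we enlarge $X^\circ$ to a $k$-element set $X\subseteq W$ and put $H=G^+[W]$.

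Below we choose a bag containing $X$ such that each component $J$ of $H$ minus the bag has $|N(J)|<k$. The children are then obtained from the pairs $(J\cup N(J),N(J))$. The process terminates because $|J|<|W\setminus X^\circ|$. It produces a tree-decomposition in which $X^\circ$ is the intersection with the parent bag. Whenever Lemma 2 applies, its set $A\cup B$ is a free bag.

(a) Apply Lemma 3. If it yields a set $U$, make $U$ an ordinary bag. Its torso is $H_U$ with a clique added on $X^\circ$, so it has no $K_{3k}$ minor.

Otherwise, fix a $K_k$-model rooted at $X$. If a branch set lies in $R\setminus L$ for a separation $(L,R)$, then every branch set meets $R$. Each branch set with its root in $L$ then meets $L\cap R$, so $(L,R)$ is light. If no branch set lies in $R\setminus L$ or in $L\setminus R$, the order is at least $k$. Hence $X$ is well-linked.

Suppose that a matching of $m$ negative edges within $W$ has an anchored set $Z$ of ends. Every barrier for $Z$ is light, so it has order at least $2m$. By Lemma 1(b), there is a $K_{2m}$-model rooted at $Z$. Label the matching edges by the pairs $\{i,j\}\subseteq\{1,\dots,t\}$, and assign one end to $i$ and the other to $j$. For each $i$, merge the branch sets of the ends assigned to $i$. This gives a $\pm K_t$ strong minor, a contradiction. Thus Lemma 2 applies.

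(b) If $X$ is not well-linked in $H$, take a separation with $|X\cap L|>|L\cap R|$ and $|X\cap R|>|L\cap R|$. Make $X\cup(L\cap R)$ an ordinary bag. A component in $L\setminus R$ has at most $k-|X\cap R|+|L\cap R|<k$ neighbors, and the other side is symmetric.

Now let $X$ be well-linked, and let $Z$ be anchored. If $(L,R)$ is light, so is $(L\cup Z,R)$. Therefore $|L\cap R|+|Z\setminus L|\ge|Z|$, that is, $|Z\cap L|\le|L\cap R|$. Every separation is light in one direction, so $Z$ is well-linked in $H$, and hence in $G^+$. As $\mathrm{link}(G,\Sigma)<m$, Lemma 2 applies. □

## 5 Rounding over the metric polytope

The following proposition removes the free bags. Its loss is independent of their sizes and of the depth of the tree. Put $N=2^{4^k}$.

**Proposition 4.** *For every $k$ there is a constant $\Lambda_k$ with the following property. Given a $k$-decomposition of $(G,\Sigma)$ and a metric $d$ on $V$, there are a finite graph $G'$ and a map $\pi:V(G')\to V$ such that:*

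- *(a) $G'$ has a tree-decomposition in which each torso either is isomorphic to a subgraph of an ordinary torso, or has at most $2k+N$ nodes and becomes a forest after deleting at most $2k$ nodes;*
- *(b) with $d'(a,b)=d(\pi(a),\pi(b))$, some $\ell_1$-metric on $V$ satisfies (2) for $\Gamma=\Lambda_k\,\mathrm{dist}(G',d')$.*

*Proof.* For ordinary $x$, set $A_x=V_x$ and $B_x=\emptyset$. Let $B=\bigcup_xB_x$. By (F1), each $v\in B_x$ has $\mathrm{top}(v)=x$, so this union is disjoint.

**The graph $G'$.** For $v\in B_x$, let

$$\mathcal Y_v=\{Y\subseteq B_x: v\in Y,\ |Y|\le N\},\qquad\text{and put}\qquad \Omega=\prod_{v\in B}\mathcal Y_v.$$

For each such $Y$, fix a minimum spanning tree $T_Y$ of the complete graph on $Y$ with lengths $d$. Each edge on the path from $v$ to $v'$ in $T_Y$ has length at most $d(v,v')$. This path therefore has length at most $Nd(v,v')$.

Define $I(x)\subseteq B$ by $I(\text{root})=\emptyset$ and $I(y)=I(x)\cup(X_y\cap B_x)$ for each child $y$ of $x$. For a node $u$, let $I(u)=I(\mathrm{top}(u))\cup(\{u\}\cap B)$. Then

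$$I(u)\subseteq I(x)\quad(u\in A_x),\qquad\qquad I(v)=I(x)\cup\{v\}\quad(v\in B_x).\tag{3}$$

For the first relation, note that $I(\mathrm{top}(u))\subseteq I(x)$. If moreover $u\in A_x\cap B$, then $u$ belongs to $X_y$ for the child $y$ of $\mathrm{top}(u)$ on the way to $x$, and so $u\in I(x)$.

For $u\in V$ and $\omega\in\Omega$, let $u^\omega=(u,\omega|_{I(u)})$. These pairs are the nodes of $G'$, and $\pi(u^\omega)=u$. For every $\omega$, the graph $G'$ has the following edges:

- $u^\omega v^\omega$, if $uv$ is a positive edge whose ends are not in a common set $B_x$;
- $u^\omega v^\omega$, if $u,v\in B$, $\omega_u=\omega_v=Y$ and $uv$ is an edge of $T_Y$.

**Claim 3.** *The graph $G'$ satisfies (a).*

*Proof of claim.* Take an index $(x,\omega|_{I(x)})$ with bag $\{u^\omega:u\in A_x\}$ for each $x$ and each restriction $\omega|_{I(x)}$. This is well defined by (3). For each nonempty $Y\subseteq B_x$ with $|Y|\le N$, give it a child $(x,\omega|_{I(x)},Y)$. The bag of this child contains the parent bag and, for each $v\in Y$, the copy of $v$ determined by $\omega|_{I(x)}$ and $\omega_v=Y$.

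Let $y$ be a child of $x$. Attach $(y,\omega|_{I(y)})$ to $(x,\omega|_{I(x)})$ if $X_y\cap B_x=\emptyset$. Attach it to $(x,\omega|_{I(x)},\omega_v)$ if $X_y\cap B_x=\{v\}$.

Every edge of $G'$ lies in a bag. If a node $u^\omega$ belongs to a bag but not to the parent bag, the index of that bag is determined by $\mathrm{top}(u)$ and $\omega|_{I(u)}$. Hence the bags containing a given node form a subtree, and we have a tree-decomposition.

The map $\pi$ is injective on each bag. By (F2), an ordinary bag of $G^+$ contains at most one node of each $B_x$, so its copies contain no edge of the second kind. Their torsos are thus subgraphs of copies of the original torso. Every other bag consists of a copy of $A_x$ for a free $x$, possibly together with a copy of a set $Y$. By (F2), its torso induces only the tree $T_Y$ on the copy of $Y$. ⋄

**Selecting the copies.** Let $\Gamma'=\mathrm{dist}(G',d')$, and write a corresponding $\ell_1$-metric as a nonnegative combination of cuts. Scale the coefficients by a small $\varepsilon>0$ and use them as probabilities, giving the remaining probability to the empty cut. Label the two sides by $1$ and $-1$ in random order. We obtain a random map $\xi:V(G')\to\{\pm1\}$, with the same law as $-\xi$, such that $\Pr[\xi(a)\ne\xi(b)]$ is at least $\varepsilon d'(a,b)$ for all pairs and at most $\varepsilon\Gamma'd'(a,b)$ for edges.

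We will choose a probability distribution $\lambda_v$ on each $\mathcal Y_v$. Draw the coordinates $\omega_v$ from these distributions, independently of each other and of $\xi$, and put $\tau(u)=\xi(u^\omega)$. For any choice of the $\lambda_v$, the maps $\tau$ and $-\tau$ have the same law, and

$$\Pr[\tau(u)\ne\tau(v)]\ge\varepsilon d(u,v)\qquad\text{for all }u,v\in V,\tag{4}$$

$$\Pr[\tau(u)\ne\tau(v)]\le\varepsilon\Gamma'd(u,v)\qquad\text{for positive edges }uv\text{ not inside a set }B_x.\tag{5}$$

For $v\in B_x$, define a vector $p_v$, indexed by $\alpha\in\{\pm1\}^{A_x}$, by

$$p_v(\alpha)=\Pr[\tau|_{A_x}=\alpha,\ \tau(v)=1].$$

Its dimension is at most $4^k$. Let $\kappa=\max_{r\le4^k}\kappa(r)$.

**Claim 4.** *The distributions $\lambda_v$ can be chosen so that*

$$\|p_v-p_{v'}\|_1\le\kappa N\varepsilon\Gamma'd(v,v')\qquad\text{for all }x\text{ and all }v,v'\in B_x.\tag{6}$$

*Proof of claim.* Treat the free indices from the root downwards. When $x$ is reached, the distributions of all coordinates in $I(x)$ have been chosen. For $v\in B_x$ and $Y\in\mathcal Y_v$, let $p_{v,Y}$ be the value that $p_v$ takes if $\omega_v$ is fixed to $Y$. By (3), this vector is already determined.

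Fix $Y$, and set $\omega_v=Y$ for all $v\in Y$ simultaneously. The nodes $v^\omega$, $v\in Y$, then span a copy of $T_Y$ in $G'$, whatever the coordinates in $I(x)$ are. Hence, for $v,v'\in Y$,

$$\|p_{v,Y}-p_{v',Y}\|_1\le\Pr[\xi(v^\omega)\ne\xi((v')^\omega)]\le N\varepsilon\Gamma'd(v,v').$$

Thus the polytopes $\mathcal K(v)=\mathrm{conv}\{p_{v,Y}:Y\in\mathcal Y_v\}$ admit an $N\varepsilon\Gamma'$-Lipschitz selection on every subset of $B_x$ of size at most $N$. Theorem 5 gives a $\kappa N\varepsilon\Gamma'$-Lipschitz selection on all of $B_x$.

Write the selected point of $\mathcal K(v)$ as $\sum_Y\lambda_v(Y)p_{v,Y}$. This defines $\lambda_v$, and $p_v$ equals the selected point. By (3), later choices do not change $p_v$. ⋄

**Coupling the nodes of a free bag.** The map $\tau$ may still cut the edges inside $B_x$ too often. We correct this by defining a distribution $\mu_x$ on $\{\pm1\}^{V_x}$. Draw the labels $\alpha$ of $A_x$ according to $\tau$. Draw one independent uniform number $\eta\in[0,1]$, and give $v\in B_x$ label $1$ exactly when

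$$\eta<\frac{p_v(\alpha)}{\Pr[\tau|_{A_x}=\alpha]}.$$

This distribution has two properties.

- **(P1)** It agrees with the law of $\tau$ on each subset of $V_x$ with at most one node in $B_x$.
- **(P2)** Two nodes $v,v'\in B_x$ get different labels with probability $\|p_v-p_{v'}\|_1$.

By (F1), (F2) and (P1), the distributions of adjacent bags agree on their intersection. We can therefore sample $\sigma\in\{\pm1\}^V$ from the root downwards, drawing the labels of $V_x$ from $\mu_x$ conditioned on the labels of $X_x$. Each restriction $\sigma|_{V_x}$ has law $\mu_x$. Given the labels on the intersection of two adjacent bags, the labels on the two sides of that tree edge are independent.

Each positive edge lies in a bag. From (5), (6), (P1) and (P2), we obtain

$$\Pr[\sigma(u)\ne\sigma(v)]\le\kappa N\varepsilon\Gamma'd(u,v)\qquad(uv\in E\setminus\Sigma).\tag{7}$$

It remains to treat the negative edges. Let $\theta=\theta(2^k)$.

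**Claim 5.** *Every negative edge $uu'$ satisfies $\Pr[\sigma(u)\ne\sigma(u')]\ge\varepsilon d(u,u')/\theta$.*

*Proof of claim.* Let $x_1,\dots,x_r$ be the tree path from $\mathrm{top}(u)$ to $\mathrm{top}(u')$. Put $S_0=\{u\}$, $S_r=\{u'\}$, and $S_i=V_{x_i}\cap V_{x_{i+1}}$ for $0<i<r$. Then $S_{i-1}\cup S_i\subseteq V_{x_i}$.

Suppose that $S_{i-1}$ contains some $v\in B_{x_i}$. If $i=1$, then $v=u$. Otherwise $x_{i-1}$ is a child of $x_i$, by (F1), and $\mathrm{top}(u)$ lies in its subtree. In both cases $u\in P_v$, and $v$ is the only node of $B_{x_i}$ in $S_{i-1}$. Likewise, a node $v'\in S_i\cap B_{x_i}$ is unique and satisfies $u'\in P_{v'}$. If both exist, (F3) forces $v=v'$. By (P1), the maps $\sigma$ and $\tau$ therefore have the same law on $S_{i-1}\cup S_i$, for every $i$.

If some $S_i$ is empty, then $\sigma(u)$ and $\sigma(u')$ are independent uniform signs, and the claim follows from (4) and $\theta\ge2$.

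Otherwise, consider the Markov chain $\zeta_i=\sigma|_{S_i}$. It has at most $2^k$ states at each time. The laws of consecutive pairs are invariant under changing all signs, and hence so is the law of the chain. The sequence $(\tau|_{S_i})_i$ is a random path in the network of Theorem 6, and it uses each arc with probability equal to its capacity. Restricting to the event $\tau(u)=1$, $\tau(u')=-1$ gives a feasible flow. Consequently

$$\Pr[\tau(u)=1,\tau(u')=-1]\le\theta\,\Pr[\sigma(u)=1,\sigma(u')=-1].$$

Doubling both sides and using (4) proves the claim. ⋄

The function $\rho(u,v)=(\theta/\varepsilon)\Pr[\sigma(u)\ne\sigma(v)]$ is an $\ell_1$-metric. By (7) and Claim 5, it satisfies (b) with $\Lambda_k=\theta\kappa N$. □

*Proof of Theorem 1.* Take the decomposition of Proposition 3(a), with $k=8\binom t2+1$. For every metric $d$, the graph $G'$ of Proposition 4 has no $K_{3k}$ minor, since $3k\ge2k+3$. As $3k\le12t^2$, Theorem 4(a) gives $\mathrm{gap}(G,\Sigma)\le\Lambda_k\Gamma_{12t^2}$.

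For the second bound, let $M=2n$. The metric $d'$ takes the same values as $d$. By Theorem 4(b), we can therefore satisfy (2) with $\Gamma=O_t(\sqrt{\log n})$ whenever the nonzero values of $d$ are within a factor $M^2$ of each other.

A standard truncation reduces an arbitrary $d$ to this case. For $j\in\mathbb Z$, give the pair $uv$ length $0$ if $d(u,v)<M^{j-1}$, and length $\min\{d(u,v),M^{j+1}\}$ otherwise. Let $d_j$ be the resulting shortest-path metric on the complete graph on $V$. Its nonzero values lie in $[M^{j-1},M^{j+1}]$. Summing a geometric series gives $\sum_jd_j\le4d$.

If $M^j\le d(u,v)<M^{j+1}$, then

$$d_j(u,v)\ge d(u,v)-nM^{j-1}\ge d(u,v)/2.$$

For each of the finitely many $j$ for which such a pair exists, take $\rho_j$ satisfying (2) for $d_j$. Then $2\sum_j\rho_j$ satisfies (2) for $d$, with $8\Gamma$ in place of $\Gamma$. □

*Proof of Theorem 2.* Apply Proposition 4 to the decomposition of Proposition 3(b). All bags of $G'$ have at most $2k+N$ nodes. By Theorem 4(c), $\mathrm{dist}(G',d')$ is bounded in terms of $m$. □

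*Proof of Proposition 1.* Deletions do not increase the gap. Neither does contracting a positive edge $e$: a metric on the contracted graph lifts to one with $d(e)=0$, and then (2) forces $\rho(e)=0$. The gap of $\pm K_t$ is the worst $\ell_1$-distortion of a $t$-point metric, which is $\Theta(\log t)$ [1, 17]. □

*Proof of Corollary 1.* The first assertion follows from Theorem 1, Proposition 1 and the general $O(\log n)$ bound. If the GNRS conjecture holds, Theorem 1 bounds the gap on each class that omits some $\pm K_t$.

Conversely, the signed graphs whose positive graph has no $K_h$ minor form a class that is closed under strong minors and omits $\pm K_h$. It contains every graph with no $K_h$ minor, with a negative edge added between all pairs. Applied to a shortest-path metric on such a graph, (2) gives an embedding of distortion at most $\Gamma$. A bound on the gap for this class is therefore a bound on $\Gamma_h$. □

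For the remaining proofs we use *switching* [2]. Replacing $z_e$ by $1-z_e$ on a cut $\delta(S)$ maps each of $\mathrm{CUT}(G)$ and $\mathrm{MET}(G)$ onto itself. Up to an additive constant, it changes the objective by negating the weights on $\delta(S)$. It also preserves stability. If $w\le0$ on $F\subseteq E$ and $w\ge0$ elsewhere, then $w$ is $\gamma$-stable with empty optimal cut exactly when

$$w(\delta(U)\setminus F)>\gamma\,|w|(\delta(U)\cap F)\qquad\text{for every nonempty cut }\delta(U).\tag{8}$$

*Proof of Theorem 3.* Let $F=E^-(w)\,\triangle\,\delta(S)$. A $\pm K_t$ strong minor of $(G,F)$ would give an odd-$K_t$ minor of $(G,E^-(w))$. Thus Theorems 1 and 2 yield $\mathrm{gap}(G,F)\le\gamma$ in both cases. After switching on $\delta(S)$, the weights satisfy (8). We must show that $z\in\mathrm{MET}(G)$ and $w^Tz\le0$ imply $z=0$.

Let $d$ be the shortest-path metric of $G$ with lengths $z$, truncated at $1$. The inequalities (1) with $|D|=1$ give $d(e)=z_e$ for all edges. Take $\rho$ as in (2), with $\Sigma=F$ and $\Gamma=\gamma$. If $\rho$ is nonzero on some edge, then (8) gives

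$$\sum_{e\in F}|w_e|z_e\le\sum_{e\in F}|w_e|\rho(e)<\frac1\gamma\sum_{e\notin F}w_e\rho(e)\le\sum_{e\notin F}w_ez_e,$$

contrary to $w^Tz\le0$. Hence $\rho$ vanishes on $E$, and $z$ vanishes on $F$. Then $z$ also vanishes on all edges with $w_e>0$. By (8), these edges connect each component of $G$, so $z=0$. □

*Proof of Proposition 2.* Let $s=\lfloor t/2\rfloor$. Choose an equivalent signature and sets $D_1,\dots,D_t$ that exhibit the odd-$K_t$ minor. Change the signs on $\delta(D_1\cup\dots\cup D_s)$. The sets $D_i\cup D_{s+i}$, $i\le s$, now exhibit a $\pm K_s$ strong minor inside one component of the positive graph.

As long as some component of the positive graph has edges leaving it, change the signs of those edges. This preserves the minor and decreases the number of negative edges. We reach a signature $F$, equivalent to $\Sigma$, that contains no nonempty cut. By Proposition 1, $\mathrm{gap}(G,F)>\gamma$.

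Choose a metric $d$ for which (2) has no solution with $\Sigma=F$ and $\Gamma=\gamma$. Scale it so that $d\le2/3$. Then $z=d|_E$ lies in $\mathrm{MET}(G)$. By Farkas' lemma, there is $a\in\mathbb R^E_{\ge0}$ such that

$$a(\delta(U)\setminus F)\ge a(\delta(U)\cap F)\quad\text{for all }U,\qquad\qquad \gamma\sum_{e\notin F}a_ez_e<\sum_{e\in F}a_ez_e.$$

Put $w_e=\gamma a_e+\varepsilon$ outside $F$ and $w_e=-a_e-\varepsilon^2$ on $F$. For small $\varepsilon>0$, condition (8) holds and $w^Tz<0$. Thus (MET) has a smaller value than (CUT). The integral points of $\mathrm{MET}(G)$ are cuts, so no optimum is integral. Switching on $F\,\triangle\,\Sigma$ gives the required sign pattern. □

## 6 The cycle relaxation of zero-one quadratic programs

Let $G=(V,E)$ be a simple graph without isolated nodes, and consider

$$\max\Big\{\sum_{i\in V}c_ix_i+\sum_{ij\in E}q_{ij}x_ix_j: x\in\{0,1\}^V\Big\}.\tag{QP}$$

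Let $G+r$ be obtained by adding a node $r$ adjacent to all of $V$. Write $y_{ij}$ for $x_ix_j$. The covariance map $z_{ri}=x_i$, $z_{ij}=x_i+x_j-2y_{ij}$ sends the feasible points of (QP) to the cuts of $G+r$, and it sends the cycle relaxation of the boolean quadric polytope bijectively onto $\mathrm{MET}(G+r)$ [8, 19]. The objective becomes $-w^Tz$, where

$$w_{ij}=\tfrac12q_{ij},\qquad\qquad w_{ri}=-c_i-\tfrac12\sum_{j:ij\in E}q_{ij}.$$

**Corollary 2.** *Suppose that $(G,E^-(q))$ has no odd-$K_t$ minor, and that the vector $w$ above is $\gamma$-stable with*

$$\gamma\ge C_{t+1}\min\{\Gamma_{12(t+1)^2},\ \sqrt{\log(n+1)}\}.$$

*Then the cycle relaxation of* (QP) *has a unique optimum, and this optimum is integral.*

*Proof.* At most one of the node sets of an odd-$K_{t+1}$ minor of $(G+r,E^-(w))$ could contain $r$. The others would give an odd-$K_t$ minor of $(G,E^-(q))$. Hence there is no such minor, and Theorem 3 applies to $G+r$. □

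## References

[1] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27:291–301, 1998.

[2] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

[3] Y. Bilu and N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, 21:643–660, 2012.

[4] A. Chakrabarti, L. Fleischer, and C. Weibel. When the cut condition is enough: a complete characterization for multiflow problems in series-parallel networks. In *STOC*, 2012.

[5] C. Chekuri, F. B. Shepherd, and C. Weibel. Flow-cut gaps for integer and fractional multiflows. *Journal of Combinatorial Theory, Series B*, 103:248–273, 2013.

[6] E. Chlamtáč, R. Krauthgamer, and P. Raghavendra. Approximating sparsest cut in graphs of bounded treewidth. In *APPROX*, 2010. Full version: arXiv:1006.3970.

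[7] M. Choi, M. Gorsky, G. Kim, C. McFarland, and S. Wiederrecht. Odd-cycle-packing-treewidth: on the maximum independent set problem in odd-minor-free graph classes. arXiv:2511.10019, 2025.

[8] C. De Simone. The cut polytope and the boolean quadric polytope. *Discrete Mathematics*, 79:71–75, 1990.

[9] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis*, 28:1641–1705, 2018. arXiv:1801.00325.

[10] J. Geelen, B. Gerards, B. Reed, P. Seymour, and A. Vetta. On the odd-minor variant of Hadwiger's conjecture. *Journal of Combinatorial Theory, Series B*, 99:20–29, 2009.

[11] M. Grohe and D. Marx. Structure theorem and isomorphism test for graphs with excluded topological subgraphs. *SIAM Journal on Computing*, 44:114–159, 2015.

[12] B. Guenin. A characterization of weakly bipartite graphs. *Journal of Combinatorial Theory, Series B*, 83:112–168, 2001.

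[13] O. Günlük. A new min-cut max-flow ratio for multicommodity flows. *SIAM Journal on Discrete Mathematics*, 21:1–15, 2007.

[14] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 24:233–269, 2004.

[15] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.

[16] J. R. Lee and A. Sidiropoulos. On the geometry of graphs with a forbidden minor. In *STOC*, 2009.

[17] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15:215–245, 1995.

[18] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Bilu–Linial stable instances of max cut and minimum multiway cut. In *SODA*, 2014.

[19] C. Michini. Tight cycle relaxations for the cut polytope. Manuscript dated September 30, 2021.

[20] OpenAI. Planar graph metrics embed into $L_1$ with constant distortion. Preprint, github.com/openai/math, September 2026.

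[21] OpenAI. $L_1$ embeddings of graphs of bounded treewidth. Preprint, github.com/openai/math, September 2026.

[22] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. In *Symposium on Computational Geometry*, 1999.

[23] N. Robertson and P. D. Seymour. Graph minors. XIII. The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63:65–110, 1995.

[24] P. D. Seymour. Matroids and multicommodity flows. *European Journal of Combinatorics*, 2:257–290, 1981.
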